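\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title[Counting Multiplayer Mechanisms]{Counting Multiplayer Mechanisms on Tropically Generic Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Crowell and Tran proved that one player with $r$ tropically generic types and $m$ outcomes has exactly $\binom{r+m-1}{m-1}$ incentive compatible outcome functions. We extend the enumeration to any number of players with finite generic type spaces. The number $N$ of dominant strategy incentive compatible outcome functions now depends on the types, but only up to a power: if $A$ is the number of antichains in a product of chains of the same sizes as the type spaces, then $A\le N\le A^{O(m^2\sqrt{\log m})}$. In particular, $\log N=\Theta_m(r^{n-1}/\sqrt n)$ for $n\ge2$ players with $r\ge2$ types each, uniformly in $n$ and $r$. For two players, the largest value of $\log N$ is within a factor $14$ of the logarithm of MacMahon's count of boxed plane partitions. The optimal power of $A$ for at most $n$ players has order $m\sqrt n$ when $n\le\log m$. On single-crossing type spaces, where each player may order the outcomes differently, it has order $m\sqrt{\min\{n,\log m\}}$ for all $n$.
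\vskip .1in

\noindent{\bf Keywords:} Mechanism Design, Dominant Strategies, Tropical Genericity, Plane Partitions, Dedekind's Problem, Entropy.\\

\noindent\emph{2020 Mathematics Subject Classification.} 91B03, 05A16, 14T90.
\emph{JEL Classification.} D82, C02.
\end{abstract}
\maketitle

\section{Introduction}

A mechanism chooses one of $m$ outcomes from the reports of players whose valuations are private. We study deterministic mechanisms with quasi-linear utilities, in which the valuation of player $i$ ranges over a finite \emph{type space} $T_i\subset\R^m$. An outcome function $g:T_1\times\dots\times T_n\to\{1,\dots,m\}$ is \emph{dominant strategy incentive compatible} (D-IC) if suitable payments make honesty optimal for each player, whatever the others report. Our subject is the number $N$ of such functions, which measures how much freedom the incentive constraints leave to the designer.

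For one player, tropical geometry gives the answer. The main theorem of Crowell and Tran \cite[Theorem 4.1]{CT} matches the incentive compatible outcome functions on a tropically generic type space with the full-dimensional cells of a tropical hyperplane arrangement. As a result, $N=\binom{r+m-1}{m-1}$ for every generic set of $r$ types \cite[Corollary 4.3]{CT}. For several players they observe that $g$ is D-IC exactly when it is incentive compatible along each axis-parallel line \cite[Proposition 6.1]{CT}. This criterion does not say in how many ways the lines can be fitted together. Lin and Tran \cite{LT}, who went on to compare D-IC functions with affine maximizers, describe the multiplayer characterization problem as wide open. For $n$ players with $r$ types each, counting line by line gives
\begin{equation}\label{eqn:naive}
\log N\le r^{n-1}\log\binom{r+m-1}{m-1},
\end{equation}
and we know of no better estimate in the literature that covers all generic type spaces.

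Much more is known for two outcomes. In that case the D-IC functions are the monotone Boolean functions on a box, so $N$ is the number $A$ of antichains in a product of chains. Estimating $A$ is Dedekind's problem. Falgas-Ravry, R\"aty and Tomon \cite{FRT} showed that $\log A$ has order $r^{n-1}/\sqrt n$ for all $n,r\ge2$, and found its asymptotics as $n\to\infty$. Their methods use the partial order of the box. With more outcomes there is in general no such order, because each pair of outcomes ranks the types in its own way.

In this paper we show that the two-outcome count nevertheless governs all generic type spaces. Theorem \ref{thm:main} determines $\log N$ up to a factor depending only on $m$, for any number of players and for type spaces of any sizes. It implies that
\[
A\le N\le A^{Cm^2\sqrt{\log m}}
\]
with an absolute constant $C$. For fixed $m$, this improves \eqref{eqn:naive} by a factor of order $\sqrt n\log r$, and the resulting order of magnitude is correct for \emph{every} generic choice of types. Thus the independence of $N$ from the position of the types, discovered in \cite{CT} for one player, holds for all $n$ up to a power. The power is needed, since already for two players the position of the types affects the exponential growth rate of $N$.

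We then examine the dependence on $m$. For two players, Theorem \ref{thm:two} identifies the largest value of $\log N$ up to a factor $14$ in all three parameters, with plane partitions taking over the role of the binomial coefficient. For one player the formula of \cite{CT} gives $N\le A^{m-1}$, and it is tempting to expect the same in general. Theorem \ref{thm:construction} refutes this, even if $m-1$ is replaced by any constant multiple of $m$. Our upper bound matches this construction when $n\le\log m$, and for all $n$ on single-crossing type spaces. For arbitrary generic types and an unrestricted number of players, we leave a gap of order $m$ in the optimal exponent.

\subsection*{Organization}
Section \ref{sec:informal} presents two examples and outlines the method. Section \ref{sec:background} contains the definitions. The main bounds are stated in Section \ref{sec:main}, and Section \ref{sec:exponent} treats the optimal exponent. Section \ref{sec:extensions} discusses the hypotheses. The proofs are deferred to Section \ref{sec:proofs}, and Section \ref{sec:conclusion} lists what remains open.

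\subsection*{Further Literature}
The combinatorics behind the one-player theory is due to Develin and Sturmfels \cite{DS}. Joswig, Klimm and Spitz \cite{JKS} classify the combinatorial types of the one-player components of truthful auctions, which is a different enumeration problem. Work on Dedekind's problem includes Kleitman's theorem \cite{Kl} and the entropy proofs of Pippenger \cite{Pi} and Kahn \cite{Kahn}; see \cite{JPS,Anti1,Anti2} for recent refinements. We claim no improvement on these two-outcome results.

Three ideas in our proofs come from other areas. Palmer and P\'alv\"olgyi \cite{PP}, improving on \cite{KOW}, bounded the number of stable matchings by exposing the rows and columns of a two-valued array in random order. Our two-player argument follows their scheme. Our one-player entropy estimates are analogues of the leave-one-out and sampling arguments of learning theory \cite{HLW,Ha}. Our bound on the influence of the players adapts Kane's bound \cite{Kane} for intersections of halfspaces.

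\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$. Throughout, $m\ge2$ and $d=m-1$. The symbol $\log$ and the entropy $H$ refer to base $2$. The restriction of $g$ to a set $S$ is $g_S$. Constants implied by $O$ and $\Theta$ are absolute unless a subscript indicates otherwise.

\section{An Informal Overview with Two Examples}\label{sec:informal}

The simplest generic type spaces have the form $\{v,2v,\dots,rv\}$, where $v$ has distinct coordinates. The vector $v$ orders the outcomes, and incentive compatibility means that higher types receive weakly higher outcomes. New phenomena appear as soon as two players use different orders.

\begin{example}[The count depends on the types]\label{ex:rates}
Let $m=3$, and let two players have $r$ types each. If both use the order $1<2<3$, then the D-IC functions are the plane partitions in an $r\times r\times2$ box, and
\[
N=\frac1{2r+1}\binom{2r+1}{r}^2=16^{r+o(r)}.
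\]
If the second player uses the order $2<1<3$ instead, then $N\le(r+1)^2\,9^r$. We verify this in Section \ref{sec:proofs}.
\end{example}

\begin{example}[Pairs of outcomes need not be monotone]\label{ex:diagonal}
One might try to bound $N$ by separating each pair of outcomes with a monotone Boolean function. This is not always possible. Let the two orders be $1<2<3<4$ and $4<2<3<1$. Put $g(i,j)=1$ for $i<j$ and $g(i,j)=4$ for $i>j$, and fill the diagonal with $2$ and $3$ arbitrarily. Every such function is D-IC. So although both players place $3$ above $2$, raising both types can turn outcome $3$ into outcome $2$.
\end{example}

We therefore work with entropy. For a uniformly random D-IC function $g$ we have $H(g)=\log N$. A one-player outcome function is determined by the number of types it sends to each outcome, and these numbers have $m-1$ degrees of freedom. We deduce that once a random half of a line is known, the other half carries $O(m)$ bits, however long the line is. Applied alternately to rows and columns, a version of this estimate removes the factor $\log r$ from \eqref{eqn:naive}.

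To gain the factor $\sqrt n$, we find about $\log m$ players whose reports rarely change the outcome. For about $11/12$ of their joint reports we reveal $g$ completely, paying for this by induction on $n$. The revealed set is arranged so that any value which remains uncertain forces many disagreements among revealed values nearby. Since disagreements are rare, few lines have to be paid for.

\section{Generic Type Spaces and Dominant Strategies}\label{sec:background}

\subsection{One player}
Let $T\subset\R^m$ be finite. A function $g:T\to[m]$ is \emph{incentive compatible} (IC) if some $p\in\R^m$ satisfies
\[
t_{g(t)}-p_{g(t)}\ge t_{g(s)}-p_{g(s)}\qquad\text{for all }s,t\in T.
\]
The \emph{count vector} $\nu(g)\in\Z^m$ has entries $\nu_k(g)=|g^{-1}(k)|$.

\begin{definition}
The type space $T$ is \emph{(tropically) generic} if, for any $j$ distinct types and any $j$ distinct outcomes, exactly one bijection $\pi$ between them maximizes $\sum_t t_{\pi(t)}$. It is \emph{single-crossing} if the types can be listed as $t^1,\dots,t^r$, and the outcomes linearly ordered, so that the coordinates of each $t^{j+1}-t^j$ increase strictly along that order. Several single-crossing type spaces are \emph{aligned} if they admit a common order of the outcomes.
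\end{definition}

By \cite[Lemma 5.1]{RST}, this is the genericity condition of \cite{CT}, read with max-plus hyperplanes. It holds almost surely for types drawn independently from a density. Genericity, single-crossing and incentive compatibility all pass to subsets of $T$. The case $j=2$ says that $t-t'$ has distinct coordinates whenever $t\ne t'$.

The following facts are known. In tropical language, part (ii) says that a full-dimensional cell is determined by its coarse type; see \cite{DJS}.

\begin{lemma}\label{lem:basic}
Let $T$ be generic, and let $g$ and $h$ be IC on $T$.
\begin{enumerate}
\item[(i)] If $g(t)=k$ and $g(t')=l\ne k$, then $(t-t')_k>(t-t')_l$.
\item[(ii)] If $\nu(g)=\nu(h)$, then $g=h$.
\end{enumerate}
Moreover, every single-crossing type space is generic, and its IC functions are exactly the weakly increasing ones.
\end{lemma}

\subsection{Several players}
Let $T_1,\dots,T_n\subset\R^m$ have sizes $r_1,\dots,r_n$. A player with one type can be deleted, so we always assume
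\[
r_1\ge r_2\ge\dots\ge r_n\ge2.
\]
Put $X=T_1\times\dots\times T_n$ and $V=|X|$. A \emph{line in direction $i$} is a subset of $X$ obtained by fixing all coordinates except the $i$th, and we identify it with $T_i$. A function $g:X\to[m]$ is D-IC if it is IC on every line. We denote the number of D-IC functions by $N$.

Let $A=A(r_1,\dots,r_n)$ be the number of antichains, or equivalently of down-sets, in the poset $[r_1]\times\dots\times[r_n]$. Then $A(r_1,\dots,r_n,d)$ is the number of order-preserving maps from this poset to $[m]$. By Lemma \ref{lem:basic}, aligned type spaces have $N=A(r_1,\dots,r_n,d)$.

\section{Main results}\label{sec:main}

\subsection{Any number of players}
For $n\ge2$ define
\[
\sigma=\sqrt{r_2^2+\dots+r_n^2},\qquad \Phi=r_2\cdots r_n\,\log\Big(1+\frac{r_1}{\sigma}\Big).
\]

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $T_1,\dots,T_n\subset\R^m$ be finite and generic. Put $\lambda=1$ if every $T_i$ is single-crossing, and $\lambda=\min\{m,r_2\}$ otherwise. Then
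\[
\tfrac29\,\Phi\ \le\ \log A\ \le\ \log N\ \le\ 2^{16}\,(m-1)\min\big\{\sqrt n,\ \lambda\sqrt{\log m}\big\}\,\Phi .
\]
\end{theorem}

Each type space is only required to be generic by itself, and no relation between different players is assumed. We have not optimized the numerical constants. Since $\lambda\le m$, and since $\Phi=r^{n-1}\log(1+1/\sqrt{n-1})$ when all sizes equal $r$, we obtain the following.

\begin{corollary}\label{cor:main}
For all $n\ge2$ and all finite generic type spaces,
\[
A\le N\le A^{2^{19}m^2\sqrt{\log m}}.
\]
If each player has $r\ge2$ types, then $\log N=\Theta_m(r^{n-1}/\sqrt n)$.
\end{corollary}

\subsection{Two players}
The one-player count $\binom{r+m-1}{m-1}$ equals $A(r,m-1)$, the number of partitions in a rectangle. Its natural two-player counterpart is $A(r_1,r_2,m-1)$, the number of plane partitions in a box. Example \ref{ex:rates} shows that $N$ can differ from this number. It does, however, give the right order for the maximum of $\log N$.

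\begin{theorem}\label{thm:two}
Let $T_1,T_2\subset\R^m$ be finite and generic, and let $a\le b\le c$ be the numbers $r_1,r_2,m-1$ in increasing order. Then
\[
N\le\Big(2^{14}\,\frac cb\Big)^{ab}\le A(r_1,r_2,m-1)^{14},
\]
while aligned type spaces have $N=A(r_1,r_2,m-1)\ge(1+c/b)^{ab}$. If $r_1=r_2=r$, then also $N\le256^{(m-1)r}$.
\end{theorem}

\section{The Optimal Exponent}\label{sec:exponent}

\subsection{When the one-player exponent survives}
The inequality $N\le A^{m-1}$ extends to several players as long as at most one of them fails to be aligned with the rest.

\begin{proposition}\label{prop:sorting}
Suppose that one type space is generic and that all the others are single-crossing and aligned. Then $N\le A(r_1,\dots,r_n,m-1)\le A^{m-1}$.
\end{proposition}

\subsection{When it does not}
Disagreement about the order of the outcomes lowered the count in Example \ref{ex:rates}. With many players it can raise the count, because it allows the same outcomes to be reused on several levels of the box.

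\begin{theorem}\label{thm:construction}
Let $n\ge2$, $m\ge2^{n+1}$ and $r\ge2nm$. There are single-crossing type spaces $T_1,\dots,T_n\subset\R^m$, each of size $r$, such that
\[
\log N\ge\tfrac14\,m\,r^{n-1}.
\]
\end{theorem}

Aligned type spaces of the same size have $\log N\le d\log A=O(mr^{n-1}/\sqrt n)$. So in this range they do not maximize $N$ once $n$ exceeds an absolute constant.

Let $\kappa(m,n)$ be the least exponent such that $N\le A^{\kappa(m,n)}$ for all collections of at most $n$ finite generic type spaces in $\R^m$. Define $\kappa_{\mathrm{sc}}(m,n)$ in the same way for single-crossing type spaces, aligned or not.

\begin{corollary}\label{cor:exponent}
For all $m\ge2$ and $n\ge1$,
\[
\kappa_{\mathrm{sc}}(m,n)=\Theta\big(m\sqrt{\min\{n,\log m\}}\big),\qquad
\kappa_{\mathrm{sc}}(m,n)\le\kappa(m,n)=O\big(m\min\{\sqrt n,\ m\sqrt{\log m}\}\big).
\]
In particular, $\kappa(m,n)=\Theta(m\sqrt n)$ for $n\le\log m$.
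\end{corollary}

\section{Extensions and Limitations}\label{sec:extensions}

\subsection{Interdependent values}
Suppose that a player's valuation also depends on the types of the others, so that each line carries its own generic type space. The proof of the upper bounds in Theorem \ref{thm:two} never compares valuations on different lines, and so these bounds remain true. Theorem \ref{thm:main} does not. Take $m=2$ and $X=\{0,1\}^n$, and on each line let the point with odd coordinate sum be the higher type. Every function that assigns the lower outcome to all even points is IC on all lines. This gives $2^{2^{n-1}}$ functions, whereas $\Phi=\Theta(2^n/\sqrt n)$.

\subsection{Non-generic types}
Genericity cannot simply be dropped. If the types of each player differ only by multiples of $(1,\dots,1)$, then all $m^V$ outcome functions are D-IC.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of results in Sections \ref{sec:informal} and \ref{sec:background}}

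\begin{proof}[Proof of Lemma \ref{lem:basic}]
Suppose that $g$ is injective on $U\subset T$. Summing the incentive constraints shows that $g_U$ maximizes the total value among all bijections $U\to g(U)$, because the payments cancel. By genericity it is the only maximizer. The case $|U|=2$ is (i).

For (ii), suppose that $g\ne h$, and draw an arc $g(t)\to h(t)$ for each $t$ with $g(t)\ne h(t)$. As $\nu(g)=\nu(h)$, each outcome has equal indegree and outdegree, so there is a simple directed cycle. On the types of this cycle, $g$ and $h$ are different bijections onto the same set of outcomes. Both are maximizers, which is a contradiction.

Now let $T$ be single-crossing. Undoing an inversion strictly increases the value of a bijection, so the increasing bijection is the only maximizer and $T$ is generic. By (i), IC functions are weakly increasing. Conversely, let $k_j=g(t^j)$ be weakly increasing. Charge $\pi_j$ for the report $t^j$, where $\pi_1=0$ and $\pi_{j+1}=\pi_j+t^{j+1}_{k_{j+1}}-t^{j+1}_{k_j}$. This charge depends only on the outcome. If type $t^i$ changes its report from $t^j$ to $t^{j+1}$, its utility changes by
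\[
(t^i-t^{j+1})_{k_{j+1}}-(t^i-t^{j+1})_{k_j}.
\]
This is nonnegative for $j<i$ and nonpositive for $j\ge i$, so the truthful report is optimal.
\end{proof}

We shall use MacMahon's formula \cite{Mac},
\begin{equation}\label{eqn:macmahon}
A(a,b,c)=\prod_{i=1}^a\prod_{j=1}^b\Big(1+\frac{c}{i+j-1}\Big).
\end{equation}

\begin{proof}[Proof of the claims in Example \ref{ex:rates}]
The first count is \eqref{eqn:macmahon} for $A(r,r,2)$. For the second, represent profiles by the unit squares of $[0,r]^2$, with the first player on the horizontal axis. The squares with outcome $1$ or $2$ form a Young diagram, bounded by a lattice path from $(0,r)$ to $(r,0)$. Inside this diagram, outcome $2$ persists when we move down or to the right. Hence outcomes $1$ and $2$ are separated by a north-east lattice path from the origin, which we stop at its first point $(i,j)$ on the bounding path. The two paths determine $g$. For given $(i,j)$, the number of pairs of paths is at most
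\[
\binom{i+j}{i}\binom{i+r-j}{i}\binom{j+r-i}{j}\le 2^{i+j}\cdot(\tfrac32)^i3^{r-j}\cdot(\tfrac32)^j3^{r-i}=9^r.\qedhere
\]
\end{proof}

\subsection{Entropy on one line}
All random sets below are independent of the random function $g$. An expression such as $H(g\mid g_S)$ is evaluated with $S$ fixed, and $\E$ then averages over $S$. We use Gibbs' inequality $H(Z)\le\E\log(1/\pi(Z))$, which holds for any probability mass function $\pi$.

\begin{lemma}\label{lem:erasure}
Let $T$ be generic, and let $g$ be a random IC function on $T$, with any distribution, whose values lie in a fixed set of $u+1$ outcomes. Then
\[
\sum_{t\in T}H\big(g(t)\mid g_{T\setminus t}\big)\le4u.
\]
\end{lemma}

\begin{proof}
Label the outcomes in question $1,\dots,u+1$. Let $\xi\in\{0,1\}^u$ be uniform and independent of $g$, and put $Y_k=\lfloor(\nu_k(g)+\xi_k)/2\rfloor$ for $k\in[u]$. Given $\xi$ and $Y$, there are at most $2^u$ possible count vectors. By the chain rule and Lemma \ref{lem:basic}(ii),
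\[
\sum_{t\in T}H\big(g(t)\mid g_{T\setminus t},\xi,Y\big)\le H(g\mid\xi,Y)\le u.
\]
It suffices to show that each term on the left is at least $\frac14H(g(t)\mid g_{T\setminus t})$.

Condition on a value of $g_{T\setminus t}$. Let $\nu'$ be its count vector, and let $p_k$ be the conditional probability that $g(t)=k$. Put
\[
R=\{k\in[u]:\nu'_k+\xi_k\text{ is even}\}\cup\{u+1\}.
\]
Outcomes belong to $R$ independently, each with probability at least $1/2$. For fixed $\xi$, all outcomes $g(t)\in R$ produce the same $Y$, while an outcome $k\notin R$ raises the coordinate $Y_k$ alone. The entropy of $g(t)$ given $\xi$ and $Y$ is therefore
\[
\E\sum_{k\in R}p_k\log\frac{p(R)}{p_k},\qquad\text{where }p(R)=\sum_{l\in R}p_l.
\]
For $k\in R$ with $0<p_k<1$, concavity of the logarithm on $[p_k,1]$ gives
\[
\log\frac{p(R)}{p_k}\ge\frac{p(R)-p_k}{1-p_k}\,\log\frac1{p_k}.
\]
Since $\E[\mathbf 1_{k\in R}\,(p(R)-p_k)]\ge(1-p_k)/4$, the entropy is at least $\frac14\sum_kp_k\log(1/p_k)$.
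\end{proof}

\begin{lemma}\label{lem:sampling}
In the setting of Lemma \ref{lem:erasure}, let $r=|T|$ and $1\le j\le r$.
\begin{enumerate}
\item[(a)] If $S$ is a uniform subset of $T$, then $\E\sum_{t\in T}H(g(t)\mid g_S)\le4u$.
\item[(b)] If $U$ is a uniform $j$-subset and $t$ is uniform in $U$, then $\E H(g(t)\mid g_{U\setminus t})\le4u/j$.
\item[(c)] If $S$ is a uniform $j$-subset, then $\E H(g\mid g_S)\le u\log(47r/j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) follows from Lemma \ref{lem:erasure} applied to $g_U$. So does (a), since its left side equals $2^{-r}\sum_{U\subset T}\sum_{t\in U}H(g(t)\mid g_{U\setminus t})$.

For (c) we may assume $j<r$. Let $g'$ be a conditionally independent copy of $g$ given $S$ and $g_S$. Two independent samples from a distribution $p$ differ with probability $\sum_kp_k(1-p_k)\le H(p)$. By (b) with $j+1$ in place of $j$, the expected number of types on which $g$ and $g'$ differ is at most $(r-j)\cdot4u/(j+1)\le4ur/j$. Let $Z\in\Z^u$ consist of the first $u$ coordinates of $\nu(g)-\nu(g')$. Then $\E\|Z\|_1\le u\mu$, where $\mu=8r/j$.

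By Lemma \ref{lem:basic}(ii), $g'$ and $Z$ determine $g$. Hence $\E H(g\mid g_S)=H(g\mid S,g')\le H(Z)$. Apply Gibbs' inequality with $\pi(z)$ proportional to $e^{-\|z\|_1/\mu}$. Since $\sum_{z\in\Z}e^{-|z|/\mu}\le1+2\mu$, we get
\[
H(Z)\le u\log\big(e(1+2\mu)\big)\le u\log(47r/j).\qedhere
\]
\end{proof}

\subsection{Proofs of results in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $g$ be a uniform D-IC function. Let $F(i,j)$ be the expected entropy of its restriction to $U_1\times U_2$, where $U_1\subset T_1$ and $U_2\subset T_2$ are independent uniform subsets of sizes $i$ and $j$. Deleting a uniform element of $U_1$ removes one entry from each of $j$ lines. Lemma \ref{lem:sampling}(b), applied on these lines, gives
\[
F(i,j)-F(i-1,j)\le4dj/i.
\]
Symmetrically, $F(i,j)-F(i,j-1)\le4di/j$. Thus $F(j,j)-F(j-1,j-1)\le8d$, and so $F(r_2,r_2)\le8dr_2$. This proves the last assertion of the theorem. Next apply Lemma \ref{lem:sampling}(c), with $j=r_2$, to each of the $r_2$ lines in direction $1$. We obtain
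\begin{equation}\label{eqn:two}
\log N\le8dr_2+dr_2\log(47r_1/r_2)\le dr_2\log(2^{14}r_1/r_2).
\end{equation}
If $d\le r_2$, then $(a,b,c)=(d,r_2,r_1)$ and this is the required bound. If $d>r_2$, then $a=r_2$ and $\{b,c\}=\{r_1,d\}$. In that case Lemma \ref{lem:basic}(ii), applied line by line, gives $N\le\binom{b+c}{b}^a\le(2ec/b)^{ab}$.

Finally, $x\mapsto\log(1+c/x)$ is convex and decreasing, and the average of $i+j-1$ in \eqref{eqn:macmahon} is $(a+b)/2\le b$. Jensen's inequality gives $A(a,b,c)\ge(1+c/b)^{ab}$. It remains to note that $(1+x)^{14}\ge2^{14}x$ for $x\ge1$.
\end{proof}

For more players we need to measure how far a change of report moves the outcome. For types $t,t'$ in a generic type space, put
\[
\beta_k(t,t')=\tfrac12\sum_{l=1}^m\sgn\big((t-t')_k-(t-t')_l\big).
\]
This is antisymmetric in $(t,t')$ and has absolute value at most $d/2$. For $t\ne t'$ it is the rank of the $k$th coordinate of $t-t'$, shifted by a constant. If $g$ is D-IC and $x,y$ lie on a line in direction $i$, define
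\[
\delta(x,y)=\beta_{g(x)}(x_i,y_i)-\beta_{g(y)}(x_i,y_i).
\]
By Lemma \ref{lem:basic}(i), this is a nonnegative integer, and it vanishes only if $g(x)=g(y)$. For fixed $x$ and $y$, the values $g(y)$ and $\delta(x,y)$ determine $g(x)$. If $T_i$ is single-crossing, then $\delta(x,y)$ is the distance from $g(x)$ to $g(y)$ in the order of player $i$.

Given a reference profile $z\in X$, let $x^i$ denote the profile $x$ with $x_i$ replaced by $z_i$, and let $x^{ij}=(x^i)^j$. The \emph{influence} of player $i$ on a random D-IC function $g$ is
\[
I_i=\E\,\delta(x,x^i),
\]
where $x$ and $z$ are uniform in $X$, and $x,z,g$ are independent.

\begin{lemma}\label{lem:influence}
For generic type spaces, $\sum_iI_i^2\le J^2$, where $J=d\sqrt{2\ln m}$.
\end{lemma}

\begin{proof}
We have $\delta(x,x^i)=\beta_{g(x)}(x_i,z_i)+\beta_{g(x^i)}(z_i,x_i)$. Exchanging $x_i$ and $z_i$ shows that the two terms have the same mean. Thus
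\[
I_i=\E\,\phi_{i,g(x)}(x_i),\qquad\text{where }\phi_{i,k}(t)=2\,\E\,\beta_k(t,z_i).
\]
For fixed $k$, the variables $\phi_{i,k}(x_i)$ are independent and lie in $[-d,d]$. By antisymmetry they have mean zero. Put $Z_k=\sum_iI_i\phi_{i,k}(x_i)$. Hoeffding's lemma gives $\E e^{\theta Z_k}\le e^{\theta^2d^2\|I\|_2^2/2}$. Hence for every $\theta>0$,
\[
\|I\|_2^2=\E Z_{g(x)}\le\E\max_kZ_k\le\frac{\ln m}{\theta}+\frac{\theta d^2\|I\|_2^2}{2}.
\]
Optimizing over $\theta$ gives $\|I\|_2^2\le J\|I\|_2$.
\end{proof}

The next lemma is the core of the induction. Put $q=\lceil32\ln(2m^2)\rceil$, and note that $q\le68\log m$.

\begin{lemma}\label{lem:reveal}
Let $g$ be a random D-IC function on generic type spaces. Let $D$ be a set of $q$ players such that $\rho/2<r_i\le\rho$ and $I_i\le\eta$ for all $i\in D$. Let $\lambda\ge1$, and suppose that $\lambda\ge\min\{m,\rho\}$ or that all type spaces are single-crossing. Then there is a random set $S\subset X$, independent of $g$, such that membership of $x$ in $S$ depends only on $x_D=(x_i)_{i\in D}$, and
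\[
\E|S|\le\tfrac{11}{12}V,\qquad \E H(g\mid g_S)\le512\,\lambda\,\eta\,V/\rho.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the revealed set.}
Choose a profile $z\in X$, a residue $v$ modulo $3$ and a subset $B\subset\prod_{i\in D}T_i$, uniformly and independently. Put $D(x)=\{i\in D:x_i\ne z_i\}$. Call $x$ \emph{balanced} if, for every ordered pair of distinct outcomes $k,l$, at least $q/8$ players $i\in D$ satisfy
\begin{equation}\label{eqn:balanced}
(x_i-z_i)_k<(x_i-z_i)_l.
\end{equation}
Using both $(k,l)$ and $(l,k)$, we see that a balanced profile has $|D(x)|\ge q/4$. Let $S=S_0\cup S_1\cup S_2$, where
\[
S_0=\{x:|D(x)|\not\equiv v \bmod 3\},\quad S_1=\{x:x_D\in B\},\quad S_2=\{x:x\text{ is not balanced}\}.
\]
Let $x$ be uniform. By genericity, the events \eqref{eqn:balanced} have probability $(1-1/r_i)/2\ge1/4$, and they are independent for different $i$. By Hoeffding's inequality, $x$ is unbalanced with probability at most $m^2e^{-q/32}\le1/2$. Hence $x\notin S$ with probability at least $\frac13\cdot\frac12\cdot\frac12=\frac1{12}$.

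\emph{Step 2: weights on lines.}
Let $\ell$ be a line in direction $i\in D$, and let $y$ be its point with $y_i=z_i$. Define
\[
w(\ell)=\big|\{j\in D\setminus\{i\}:\ y,y^j\in S_0\text{ and }g(y)\ne g(y^j)\}\big|.
\]
This weight is determined by $z$, $v$ and $g_{S_0}$. Let $\ell_i(x)$ be the line through $x$ in direction $i$, and put
\[
W(x)=\frac{64}{q^2}\sum_{i\in D}w(\ell_i(x)).
\]
If $x$ is uniform, then $y=x^i$ is uniform and independent of $z_j$ for $j\ne i$. So $g(y)\ne g(y^j)$ has probability at most $I_j$, and
\begin{equation}\label{eqn:weights}
\E\,w(\ell_i(x))\le q\eta,\qquad \E\,W(x)\le64\eta.
\end{equation}

\emph{Step 3: uncertainty forces weight.}
Fix $z$ and $v$, and condition on $g_{S_0}=\gamma$. Write $H_\gamma$ and $\E_\gamma$ for entropy and expectation under this conditioning. We claim that
\begin{equation}\label{eqn:claim}
x\notin S_0\cup S_2\ \text{ and }\ H_\gamma(g(x))>0\quad\Longrightarrow\quad W(x)\ge1.
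\end{equation}
For distinct $i,j\in D(x)$, the profiles $x^i$ and $x^{ij}$ lie in $S_0$, because passing to them lowers $|D(x)|$ by one and by two. Let $l$ be any outcome. Since $g(x)$ is not determined, some D-IC function extending $\gamma$ takes a value $k\ne l$ at $x$. By Lemma \ref{lem:basic}(i), every player $j$ who satisfies \eqref{eqn:balanced} for $(k,l)$ has $\gamma(x^j)\ne l$. There are at least $q/8$ such players, and all of them lie in $D(x)$.

Apply this with $l=\gamma(x^i)$ for each $i\in D(x)$. We find at least $\frac12\cdot\frac q4\cdot\frac q8=q^2/64$ unordered pairs $\{i,j\}\subset D(x)$ with $\gamma(x^i)\ne\gamma(x^j)$. For each such pair, $\gamma(x^{ij})$ differs from $\gamma(x^i)$ or from $\gamma(x^j)$. So $j$ is counted by $w(\ell_i(x))$, or $i$ is counted by $w(\ell_j(x))$. This proves \eqref{eqn:claim}.

\emph{Step 4: the case $\lambda\ge m$.}
By subadditivity and \eqref{eqn:claim},
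\[
H_\gamma(g\mid g_S)\le\sum_{x\in X}W(x)\,H_\gamma(g(x)\mid g_{S_1})
\le\frac{64}{q^2}\sum_{i\in D}\sum_{\ell}w(\ell)\sum_{x\in\ell}H_\gamma(g(x)\mid g_{S_1\cap\ell}),
\]
where $\ell$ runs over the lines in direction $i$. Neither the weights nor the conditional law of $g$ depend on $B$, and $S_1\cap\ell$ is a uniform subset of $\ell$. By Lemma \ref{lem:sampling}(a), the innermost sum has mean at most $4d$ over $B$. There are $V/r_i\le2V/\rho$ lines in direction $i$. Averaging also over $\gamma$, $z$ and $v$, and using \eqref{eqn:weights}, we get
\[
\E H(g\mid g_S)\le\frac{64}{q^2}\cdot q\cdot\frac{2V}{\rho}\cdot q\eta\cdot4d=512\,d\,\eta V/\rho.
\]

\emph{Step 5: short lines.}
Let $x\notin S$ and $i\in D(x)$. Given $\gamma$, the nonnegative integer $\delta(x,x^i)$ determines $g(x)$. Gibbs' inequality with $\pi(s)=2^{-s-1}$ gives $H_\gamma(g(x))\le1+\E_\gamma\delta(x,x^i)$. Average this over $i\in D(x)$. If $H_\gamma(g(x))>0$, then \eqref{eqn:claim} lets us replace the term $1$ by $W(x)$. So in all cases
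\[
H_\gamma(g(x))\le W(x)+\frac4q\sum_{i\in D}\E_\gamma\delta(x,x^i).
\]
Summing over $x$ and averaging gives $\E H(g\mid g_S)\le68\eta V$. This proves the lemma if $\lambda\ge\rho$, and also if $\rho\le6$.

\emph{Step 6: single-crossing type spaces with $\rho>6$.}
Here we use a different set $S$. Fix one player $i\in D$, and note that $r_i\ge4$. Call the first $\lfloor r_i/3\rfloor$ types of this player \emph{low}, the last $\lfloor r_i/3\rfloor$ types \emph{high}, and the others \emph{middle}. Let $S$ consist of the profiles whose $i$th coordinate is low, is high, or belongs to a uniform random subset of the middle types. Then $\E|S|\le\frac56V$.

For a line $\ell$ in direction $i$, let $u_\ell$ be the value of $\delta$ between its last low point and its first high point. By monotonicity, $\delta\ge u_\ell$ between any low point and any high point of $\ell$. Since $\lfloor r_i/3\rfloor\ge r_i/5$, the average of $\E u_\ell$ over these lines is at most $\frac{25}{2}I_i$. Now condition on the values of $g$ at all low and high points. On the middle part of $\ell$, the function $g$ is then IC with values in a fixed set of $u_\ell+1$ outcomes. Lemma \ref{lem:sampling}(a) yields
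\[
\E H(g\mid g_S)\le4\sum_\ell\E u_\ell\le100\,\eta V/\rho.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:balanced}
Under the hypotheses of Theorem \ref{thm:main}, we have $\log N\le KV/\sigma$, where
\[
K=2^{15}d\min\{\sqrt n,\ \lambda\sqrt{\log m}\}.
\]
\end{proposition}

\begin{proof}
The right side of \eqref{eqn:two} is at most $14dr_1$. Applying this bound for each profile of players $3,\dots,n$ gives
\begin{equation}\label{eqn:slices}
\log N\le14dV/r_2.
\end{equation}
Since $\sigma\le\sqrt n\,r_2$, this proves the estimate with $\sqrt n$.

Now fix $\lambda\ge1$ and put $K'=2^{15}d\lambda\sqrt{\log m}$. We prove $\log N\le K'V/\sigma$ by induction on $n\ge2$, for all generic collections which are single-crossing or satisfy $\min\{m,r_2\}\le\lambda$. If $\sigma^2\le12qr_2^2$, then \eqref{eqn:slices} suffices, because $14d\sqrt{12q}\le K'$. This includes the case $n=2$.

Suppose that $\sigma^2>12qr_2^2$, and let $g$ be a uniform D-IC function. Call a player $i\ge2$ \emph{quiet} if $I_i\le2Jr_i/\sigma$. By Lemma \ref{lem:influence}, the other players $i\ge2$ contribute at most $\sigma^2/4$ to $\sigma^2=\sum_{i\ge2}r_i^2$. So the quiet players contribute more than $9qr_2^2$. If each interval $(2^{-j-1}r_2,2^{-j}r_2]$, $j\ge0$, contained the sizes of fewer than $q$ quiet players, their contribution would be at most $\frac43qr_2^2$. Hence there are $\rho\le r_2$ and a set $D$ of $q$ quiet players with sizes in $(\rho/2,\rho]$. Lemma \ref{lem:reveal}, with $\eta=2J\rho/\sigma$, provides a random set $S$ with
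\[
\E H(g\mid g_S)\le1024\,\lambda J\,\frac V\sigma\le\frac1{24}\cdot\frac{K'V}{\sigma}.
\]

The players outside $D$ include player $1$. Their parameter $\sigma'$ therefore satisfies
\[
(\sigma')^2\ge\sigma^2-qr_2^2\ge\tfrac{11}{12}\sigma^2.
\]
In particular there are at least two of them, and the induction hypothesis applies to them. The set $S$ is a disjoint union of slices on which $x_D$ is fixed. On each slice, $g$ is a D-IC function of the players outside $D$. Thus $H(g_S)\le K'|S|/\sigma'$, and
\[
\E H(g_S)\le\sqrt{\frac{11}{12}}\cdot\frac{K'V}{\sigma}\le\frac{23}{24}\cdot\frac{K'V}{\sigma}.
\]
Since $\log N=H(g_S)+H(g\mid g_S)$ for every $S$, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $L=\lceil\sigma\rceil$. As $\sigma\ge2$, we have $L\le\frac32\sigma$.

We begin with the upper bound. If $r_1\le\sigma$, then $V/\sigma\le\Phi$, because $x\le\log(1+x)$ on $[0,1]$. In this case Proposition \ref{prop:balanced} suffices. If $r_1>\sigma$, then $r_2\le L\le r_1$. Take a uniform D-IC function and restrict player $1$ to a uniform $L$-subset of $T_1$. Proposition \ref{prop:balanced} bounds the entropy of the restriction. Lemma \ref{lem:sampling}(c) bounds the remaining entropy on each line in direction $1$. Together they give
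\[
\log N\le\frac V{r_1}\Big(\frac32K+d\log\frac{47r_1}{\sigma}\Big)\le\Big(\frac32K+6d\Big)\Phi\le2K\Phi,
\]
where we used $\log(1+x)\ge1$ and $47x\le(1+x)^6$ for $x\ge1$.

To see that $N\ge A$, order each $T_i$ by the difference $t_2-t_1$. These differences are distinct by genericity, so $T_i$ is single-crossing with respect to the outcomes $1$ and $2$ alone. By Lemma \ref{lem:basic}, each of the $A$ order-preserving maps $X\to\{1,2\}$ is D-IC.

It remains to bound $A$ from below. This number counts the order-preserving maps from $P=[r_2]\times\dots\times[r_n]$ to $\{0,\dots,r_1\}$. Let $P_s$ be the level of $P$ with coordinate sum $s$. Choose integers $h_s\ge0$ with $\sum_sh_s\le r_1$. Any map whose values on each $P_s$ lie between $\sum_{s'<s}h_{s'}$ and $\sum_{s'\le s}h_{s'}$ preserves the order. Therefore
\[
\log A\ge\sum_s|P_s|\log(1+h_s).
\]
The coordinate sum of a uniform point of $P$ has variance at most $\sigma^2/12$. By Chebyshev's inequality, it is at distance less than $\sigma/2$ from its mean with probability at least $2/3$. So some $L$ levels together contain at least $\frac23|P|$ points.

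If $r_1\ge L$, give each of these levels $h_s=\lfloor r_1/L\rfloor\ge r_1/(3\sigma)$. By concavity,
\[
\log A\ge\tfrac23|P|\log\big(1+r_1/(3\sigma)\big)\ge\tfrac29\Phi.
\]
If $r_1<L$, give $h_s=1$ to the $r_1$ largest of them. Then $\log A\ge\frac23|P|r_1/L\ge\frac49|P|r_1/\sigma\ge\frac29\Phi$.
\end{proof}

\subsection{Proofs of results in Section \ref{sec:exponent}}

\begin{proof}[Proof of Proposition \ref{prop:sorting}]
Let $i$ be the exceptional player, and order the outcomes by the common order of the other players. Given a D-IC function, sort its values increasingly on each line in direction $i$. If one sequence is pointwise at most another, the same holds after both are sorted. The result is therefore an order-preserving map from $[r_1]\times\dots\times[r_n]$ to $[m]$. Sorting preserves count vectors, so the operation is injective by Lemma \ref{lem:basic}(ii). Finally, an order-preserving map to $[m]$ is determined by $m-1$ sublevel sets, each of which is a down-set.
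\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construction}]
Put $M=m-2^n\ge m/2$. As outcomes we take the $2^n-1$ proper subsets of $[n]$ together with the integers $0,\dots,M$. Player $i$ orders them in three consecutive groups:
\begin{enumerate}
\item the subsets not containing $i$, by decreasing size;
\item the integers $0<1<\dots<M$;
\item the proper subsets containing $i$, by decreasing size.
\end{enumerate}
Ties in size are broken arbitrarily. Let $v^i\in\R^m$ record the position of each outcome in this order. The type space $T_i=\{jv^i:0\le j<r\}$ is single-crossing, and we identify $X$ with $\{0,\dots,r-1\}^n$.

Let $s(x)\in\{0,\dots,r-1\}$ be the residue of $x_1+\dots+x_n$ modulo $r$, and put $Q(x)=\{j:x_j\ge s(x)\}$. Call $x$ \emph{free} if $Q(x)=[n]$ and $s(x)<M$. Consider any function of the form
\[
g(x)=\begin{cases}
Q(x)&\text{if }Q(x)\ne[n],\\
M&\text{if }Q(x)=[n]\text{ and }s(x)\ge M,\\
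s(x)\text{ or }s(x)+1&\text{if }x\text{ is free}.
\end{cases}
\]
We claim that $g$ is D-IC, whatever choices are made at the free profiles.

Fix a line in direction $i$, and let $s_0$ be the residue of the sum of the other coordinates. If $s_0=0$, then $s(x)=x_i$ along the whole line. If $s_0>0$, then $s(x)=x_i+s_0>x_i$ for $x_i<r-s_0$, and $s(x)=x_i+s_0-r<x_i$ afterwards. So the line consists of an initial segment, possibly empty, on which $i\notin Q(x)$, and a final segment on which $i\in Q(x)$. Within each segment, $s(x)$ increases by one at every step, and hence $Q(x)$ can only shrink. On the initial segment, $g$ therefore increases weakly within group (1). On the final segment, the points with $Q(x)=[n]$ come first and receive weakly increasing values in group (2). The remaining points receive weakly increasing values in group (3). The claim now follows from Lemma \ref{lem:basic}.

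There are $Mr^{n-1}$ profiles with $s(x)<M$. Such a profile is free unless some coordinate is smaller than $M$, which happens for at most $nM^2r^{n-2}$ of them. Since $r\ge2nM$, at least $\frac12Mr^{n-1}\ge\frac14mr^{n-1}$ profiles are free. Each of them offers two choices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
For one player, $N=\binom{r+d}{d}\le(r+1)^d=A^d$. Together with Theorem \ref{thm:main}, this gives the upper bounds. Letting $r\to\infty$ in the same formula shows that $\kappa_{\mathrm{sc}}(m,n)\ge d$. This proves the lower bound when $n=1$ or $m<8$.

Otherwise let $n'=\min\{n,\lfloor\log m\rfloor-1\}$, so that $n'\ge2$ and $n'\ge\frac12\min\{n,\log m\}$. Theorem \ref{thm:construction} gives $n'$ single-crossing type spaces of a common size $r$ with $\log N\ge\frac14mr^{n'-1}$. Theorem \ref{thm:main}, applied with two outcomes, gives $\log A=O(r^{n'-1}/\sqrt{n'})$. Hence $\kappa_{\mathrm{sc}}(m,n)$ is at least a constant multiple of $m\sqrt{n'}$.
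\end{proof}

\section{Conclusion}\label{sec:conclusion}

On finite generic type spaces with a fixed number of outcomes, the sizes of the type spaces determine the number of dominant strategy outcome functions up to a bounded power, however many players take part (Theorem \ref{thm:main}). This extends the enumerative content of the theorem of Crowell and Tran. It does not provide a cell-by-cell description of multiplayer mechanisms.

Two questions remain open. First, for arbitrary generic types and an unrestricted number of players, the order of the optimal exponent lies between $m\sqrt{\log m}$ and $m^2\sqrt{\log m}$. We do not know whether multidimensional types can exceed the single-crossing order. Second, we do not know whether $N\le A(r_1,r_2,m-1)$ holds for all generic two-player type spaces. Proposition \ref{prop:sorting} proves this when one player is single-crossing, and Theorem \ref{thm:two} proves it up to the power $14$. By Theorem \ref{thm:construction}, the analogous statement for many players is false.

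\end{document}
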